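Claude

*Autonomous unpublished manuscript*

UDC 004.85

# LEARNING ONE BITHRESHOLD NEURON BY POLYTOPES OF ANY POLYNOMIAL SIZE IS QUASI-NP-HARD ON THE BOOLEAN CUBE

**ABSTRACT** *Training one bithreshold neuron is NP-complete. We ask whether the difficulty disappears when the learner may use many neurons joined by an AND or OR output. Assuming that NP has no randomized quasi-polynomial time algorithms, it does not. Even if the inputs lie in $\{-1,1\}^n$ and are labelled without noise by one bithreshold neuron with weights $\pm1$, no efficient distribution-free learner can find an intersection of $n^{(\log n)^c}$ halfspaces with accuracy $1/2+2^{-(\log n)^{1-\varepsilon}}$. Here $\varepsilon\in(0,1)$ is arbitrary and $c>0$ depends on $\varepsilon$. The same holds for arbitrary functions of $2^{(\log n)^{1-\varepsilon}}$ such intersections. Under the same assumption, therefore, no polynomial number of hidden nodes makes the Blum–Rivest network with AND output trainable. Some restriction on the output is necessary, since $O(n^2)$ hidden neurons with a threshold output can be trained in polynomial time.*

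**Keywords:** *bithreshold neuron, intersection of halfspaces, decision list, learning, complexity.*

## Introduction

A bithreshold neuron separates the points between two parallel hyperplanes from all other points. It computes XOR, but it is hard to train. Blum and Rivest [1] proved that training a network with two hidden threshold nodes and an AND output is NP-complete. Kotsovsky [2] deduced that bithreshold separability is NP-complete even for two-valued inputs and weights $\pm1$. He then considered two remedies: certain decision lists whose labels all equal 1, and larger networks with smoothed activations.

This suggests a question. Suppose that the data come from one bithreshold neuron, and that the learner may use as many hidden nodes, or as long a list with labels 1, as it has time to write down. Does learning become easy?

The closest published results known to us concern constant width. Alekhnovich et al. [3] showed that it is NP-hard to learn an intersection of two halfspaces by an intersection of any constant number of halfspaces. Khot and Saket [4] extended this, for real inputs, to weak learning by any function of constantly many halfspaces. The results of [5, 6] allow arbitrary hypotheses, but they use lattice assumptions and targets with a growing number of halfspaces. Two halfspaces can be learned in time $2^{\tilde O(\sqrt n)}$ when the hypothesis is unrestricted [7].

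There are two obstacles to excluding every polynomial width. First, a bithreshold function is the sign of a quadratic polynomial, so it is easy to learn in another representation. Second, the usual amplification by tensor powers raises the width and the dimension to the same power. We replace the tensor product by a Boolean polynomial whose monomials cannot all be met by a set of variables comparable in size to its degree.

## Goal

Our goal is to prove hardness for every polynomial width in the setting of [2], that is, for bipolar inputs and one target neuron with weights $\pm1$. We also show that the conclusion fails when the output node is a general threshold unit.

## Basic definitions

Let $E_2=\{-1,1\}$. Logarithms are to base 2. The *bithreshold function* with structure $(\mathbf w,t_1,t_2)$ equals 0 if $t_1<(\mathbf w,\mathbf x)<t_2$ and equals 1 otherwise.

An *$M$-polytope* is the solution set of at most $M$ inequalities $(\mathbf a,\mathbf x)\le t$ with arbitrary real coefficients. On a finite set, strict inequalities give nothing new. A polytope *splits* a pair of points if it contains exactly one of them. An *$(s,M)$-net* is an arbitrary Boolean function of the indicators of at most $s$ such polytopes.

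**Example.** A network with $M$ hidden threshold nodes and an AND or OR output is a $(1,M)$-net. A decision list $(f_1,c_1),\dots,(f_M,c_M)$ returns the label $c_i$ of the first $f_i$ equal to 1, and returns 0 if there is none. Suppose that the $f_i$ are threshold or bithreshold functions and that the labels form at most $s$ runs of equal values. Then the list is an $(s,2M)$-net, because the points where no member of a run fires form a polytope.

*Quasi-polynomial* means $2^{(\log m)^{O(1)}}$ for inputs of size $m$. BPQP is the class of problems decidable with bounded error in randomized quasi-polynomial time.

## Complexity of learning by wide networks

**Theorem.** *For every $\varepsilon\in(0,1)$ there are $c>0$ and a randomized quasi-polynomial time algorithm that transforms any sufficiently large 3-CNF formula into a list of pairs $(\mathbf x^-,\mathbf x^+)$ of points of $E_2^n$. Put*

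$$M=n^{(\log n)^c},\qquad s=2^{(\log n)^{1-\varepsilon}}.$$

*With probability at least $0.9$ the following hold.*

1) *If the formula is satisfiable, there are $\mathbf w\in E_2^n$ and $t>0$ such that $|(\mathbf w,\mathbf x^-)|<t<|(\mathbf w,\mathbf x^+)|$ for every pair.*
2) *If the formula is unsatisfiable, every $M$-polytope splits at most a fraction $s^{-2}$ of the pairs.*

**Corollary 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$. No quasi-polynomial time learner can, for every distribution on $E_2^n$ and every bithreshold target with weights $\pm1$, use random labelled examples to output with probability $3/4$ an $(s,M)$-net of accuracy at least $1/2+1/s$, with its inequalities listed explicitly.*

*Proof.* Label the points $\mathbf x^-$ by 0 and the points $\mathbf x^+$ by 1. Run the learner, within its time bound, on the uniform distribution over this sample. Accept if it returns an $(s,M)$-net in which some polytope splits more than a fraction $s^{-2}$ of the pairs.

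A net of accuracy $1/2+1/s$ distinguishes at least a fraction $2/s$ of the pairs, so one of its polytopes splits at least a fraction $2/s^2$. Thus satisfiable formulas are accepted with probability above $2/3$, and unsatisfiable ones with probability at most $0.1$. ∎

By the Example, this gives the following.

**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPQP}$. Bithreshold functions on $E_2^n$ with weights $\pm1$ are not PAC learnable in polynomial time by an AND or an OR of threshold neurons, whatever their number. Nor are they so learnable by decision lists of bithreshold functions of any length with at most $2^{(\log n)^{1-\varepsilon}}$ runs of labels.*

The next four sections prove the Theorem. We construct a random polynomial $p$ that equals $\pm1$ at every encoded satisfying assignment. Regarded as vectors, $(1-\delta)p$ and $(1+\delta)p$ then lie inside and outside a slab. If the formula is unsatisfiable, it is extremely unlikely that a fixed linear form stays close to 1 under small random changes of $p$. We deduce that $p$ is rarely near the boundary of a polytope, and then round the vectors to bipolar ones.

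## Boolean forms with large hitting number

A *form* is a homogeneous multilinear polynomial that takes only the values $\pm1$ on the bipolar cube. Its *hitting number* $h(g)$ is the least number of variables that meet all its monomials. Equivalently, it is the least number of variables whose replacement by 0 makes $g$ vanish identically. We put $h(1)=0$.

The use of composition to separate degree from other measures follows [8, 9]. Subcubes defined by sinks of tournaments were used for another purpose in [10].

**Proposition 1.** *There is a constant $r_0$ such that for every $k\ge1$ there is an explicit form in $r_0^k$ variables with degree $52^k$ and hitting number at least $54^k$.*

*Proof.* Substitute disjoint copies of a form $f$ into a form $g$, both of positive degree. The degrees multiply, and the new hitting number is at least $h(g)h(f)$. Indeed, products over different sets of copies cannot cancel, so the vanishing copies must meet every monomial of $g$. It therefore suffices to treat $k=1$.

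Take a partition of a bipolar cube into subcubes, called cells. A cell $C$ fixes the coordinates $i\in I(C)$ to values $C_i$. Choose forms $G_i$ of positive degree and forms $J_C$ such that $\deg J_C+\sum_{i\in I(C)}\deg G_i$ is the same for all cells. Take two copies $G_i',G_i''$ of each $G_i$, put all these forms on disjoint variables, and set

$$g=\sum_C J_C\prod_{i\in I(C)}\frac{G_i'+C_iG_i''}{2}.$$

At a bipolar point, only the cell containing $(G_i'G_i'')_i$ contributes, and it contributes $\pm1$. Hence $g$ is a form. Moreover,

$$h(g)\ge\min_H\Big(2\sum_{i\in H}h(G_i)+\sum_{C:\ I(C)\cap H=\varnothing}h(J_C)\Big).\tag{1}$$

To see this, set a hitting set to zero, and let $H$ consist of those $i$ for which both copies of $G_i$ vanish. If $I(C)\cap H=\varnothing$, the product accompanying $J_C$ is nonzero. The variables of $J_C$ occur in no other term, so $J_C$ must vanish if its degree is positive. This proves (1).

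The partition of $E_2$ into two points, with single variables as all ingredients, gives degree 2 and $h\ge2$. Next take the partition

$$(+,-,*),\quad(*,+,-),\quad(-,*,+),\quad(+,+,+),\quad(-,-,-).$$

Use $J_C=1$ for the last two cells and single variables elsewhere. This gives degree 3 and $h\ge3$. By composition there are forms of degrees 9 and 16 whose hitting numbers are at least their degrees.

Now identify $E_2^{10}$ with the orientations of the complete graph on the residues modulo 5. Consider these conditions:

- $S_i$: all four edges at $i$ point to $i$;
- $O$: the pentagon $0,1,2,3,4$ is a directed cycle;
- $U_i$: the triangle $\{i-1,i,i+1\}$ is a directed cycle, $i+2\to i+1$, and $i-2\to i-1$;
- $V_i$: the triangle $\{i-2,i,i+2\}$ is a directed cycle, $i+1\to i$, and $i-1\to i$.

A cycle has two directions, so we obtain 5 sink cells of codimension 4 and 22 other cells of codimension 5.

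These cells are disjoint. There is at most one sink, and $O,U_i,V_i$ each give every vertex an outgoing arc. Both $U_i$ and $V_i$ direct two pentagon edges in opposite senses, which excludes $O$. Up to the symmetries $i\mapsto\pm i+a$, seven cases remain.

| Conditions | Contradiction |
|---|---|
| $U_0,U_1$ | $4\to0$ forces $0\to1$, while $2\to1$ forces $1\to0$ |
| $U_0,U_2$ | $3\to4$ and $4\to3$ |
| $V_0,V_1$ | $1\to0$ and $0\to1$ |
| $V_0,V_2$ | $4\to0$ forces $0\to2$, while $3\to2$ forces $2\to0$ |
| $U_0,V_0$ | the triangle $\{4,0,1\}$ has two arcs into 0 |
| $U_0,V_1$ | $0\to1$ forces $1\to4$, while $3\to4$ forces $4\to1$ |
| $U_0,V_2$ | $2\to1$ and $1\to2$ |

Since $5\cdot64+22\cdot32=1024$, the cells form a partition.

For each of the 15 pairs of disjoint edges, relabel the vertices so that the pentagon avoids that pair. This gives 15 partitions with the same sink cells. Add four selector coordinates, whose value chooses how the sinkless orientations are partitioned, and use each of the 15 choices at least once. The five sink cells leave the selectors free.

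Take $G_i$ of degree 9 for the edges and a single variable for each selector. Take $J_C$ of degree 16 for the sink cells and of degree 3 for the others. The total degree is $36+16=45+4+3=52$.

It remains to evaluate (1). If $H$ contains at least three edges, it costs at least 54. If it contains no edge, one edge, or two adjacent edges, it costs at least 80, 66, or 68, respectively. Two disjoint edges and the remaining sink cell cost 52. In that case $H$ either contains a selector or misses a pentagon cell, which costs at least 2 more. ∎

## Representation of a formula by a random polynomial

By the PCP theorem [11], after a polynomial time transformation we may assume that the formula is either satisfiable or has at least a fixed fraction $\varepsilon_0>0$ of its clauses violated by every assignment.

A *literal* is a polynomial $x_b$ or $1-x_b$. For each clause with literals $l_1,l_2,l_3$, introduce two new variables and the equation

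$$l_1+l_2+l_3=1+y+y'.\tag{2}$$

The variables used so far form level 0. Let $m_0=m$ be their number. Repeating clauses if necessary, we may assume that $m$ is at least the size of the original formula. All estimates below are for large $m$. Put

$$\ell=\lceil\log m\rceil,\qquad\alpha=\ell^{-6},\qquad\gamma=2^{-2\ell^2}.$$

We append a cascade of shrinking check levels, as in Spielman's codes [12], but over the reals. Suppose that level $i$ is a vector $\mathbf x^{(i)}$ of $m_i>\ell^4$ variables. Choose a random $\pm1$ matrix $H_i$ with $m_i'=\lfloor m_i/(4\ell)\rfloor$ rows and $m_i$ columns. For each row $\mathbf a$, introduce $\ell+2$ variables of level $i+1$ and the equation

$$(\mathbf a,\mathbf x^{(i)})=-m_i+\sum_{k=0}^{\ell+1}2^ky_k.\tag{3}$$

Then $m_{i+1}\le m_i/2$. So there are at most $\ell$ levels, with $m_*\le2m$ variables in all.

We use the restricted isometry theorem [13]: with probability $1-e^{-\Omega(m')}$, a random $m'\times m$ sign matrix $H$ satisfies $\|H\mathbf z\|_2\ge\frac12\sqrt{m'}\|\mathbf z\|_2$ for all $\mathbf z$ with at most $c_0m'/\log m$ nonzero entries, where $c_0>0$ is absolute. Thus, with probability $1-o(1)$, for every $i$,

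$$\|\mathbf z\|_\infty\le2\|H_i\mathbf z\|_\infty\quad\text{whenever }\mathbf z\text{ has at most }m_i/\ell^3\text{ nonzero entries.}\tag{4}$$

Let $\mathcal L$ be the affine space of real solutions of (2) and (3). It is nonempty: give the formula variables the value $1/2$, take $y=y'=1/4$, and solve (3) level by level. If the formula is satisfiable, $\mathcal L$ contains a 0/1 vector.

Let $\mathcal R$ be the ring of polynomial functions on $\mathcal L$. A *functional* is any linear map $\mathcal R\to\mathbb R$.

*In Propositions 2, 3, 4 and 7 we assume that the formula is unsatisfiable and that (4) holds.*

Define a distribution $\nu$ on the variables. With probability $1/2$, choose a random equation (2) and one of its five variables. Otherwise choose a random level and a random variable in it.

**Proposition 2.** *For a functional $v$, let $\|v\|$ be the maximum of $|v|$ on the constant 1 and on the literals. With probability at least $\alpha$ over $b\sim\nu$,*

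$$|v(x_b)|\ge\gamma\|v\|\quad\text{and}\quad|v(1-x_b)|\ge\gamma\|v\|.\tag{5}$$

*Proof.* We may assume that $\|v\|=1$.

Suppose first that $|v(1)|\ge5\gamma$. The numbers $v(x_b)/v(1)$ form a point of $\mathcal L$. Round each coordinate to the nearer of 0 and 1. A variable failing (5) moves by less than $1/5$. If all five variables of an equation (2) fail (5), then the rounded values satisfy that equation, and hence its clause. So (5) has probability at least $\varepsilon_0/10\ge\alpha$.

Now let $|v(1)|<5\gamma$. Call $b$ large if $|v(x_b)|\ge6\gamma$. Every large variable satisfies (5). Suppose that the large variables have probability less than $\alpha$. Then the last level contains none, and level $i$ contains at most $m_i/\ell^3$.

Let $A_i$ be the maximum of $6\gamma$ and of the numbers $|v(x_b)|$ on level $i$. Let $\mathbf z$ be the vector of large values on that level, with zeros elsewhere. By (3),

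$$\|H_i\mathbf z\|_\infty\le5\gamma m+8mA_{i+1}+6\gamma m\le10mA_{i+1}.$$

So (4) gives $A_i\le20mA_{i+1}$. Hence all $|v(x_b)|$ are at most $6\gamma(20m)^\ell<1/2$, contrary to $\|v\|=1$. ∎

We now fix the parameters. Take the least $k$ with $(54/52)^k\ge\ell^{10}$. Let $g$ be the corresponding form from Proposition 1, with $r$ variables, degree $d$ and hitting number $h$. Then

$$\ell^{10}d\le h\le r\le\ell^{O(1)}.$$

Fix an integer $\rho\ge2$ with $\rho/(\rho+4)>1-\varepsilon$, and put

$$B=2^{r^\rho},\quad\tau=r^{\rho+1},\quad j=r^{\rho+3},\quad N=r2^j,\quad\lambda=2^{-3\ell^2jd},\quad\delta=2^{-4\ell^2jd}.$$

These choices give

$$N\le4^j,\qquad d^2B^d\le2^\tau,\qquad j\ge20\tau/\alpha^2,\qquad r(r2^{\tau+2})^d\le e^{\alpha j/32}.\tag{6}$$

A *block* is a sequence $b_1,\dots,b_j$ of independent samples from $\nu$. For $z\in\{0,1\}^k$ with $k\le j$, let $K_z\in\mathcal R$ be the product of $k$ literals whose $i$-th factor is $x_{b_i}$ if $z_i=1$, and $1-x_{b_i}$ if $z_i=0$.

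**Proposition 3.** *Let $v$ be a functional and $\mu$ a product of at most $\tau$ literals. With probability at least $1-e^{-\alpha j/16}$ over the block, more than $2^\tau$ words $z\in\{0,1\}^j$ satisfy $|v(K_z)|\ge\gamma^j|v(\mu)|$.*

*Proof.* Reveal the $b_i$ in order. After $k$ steps we keep a product $\mu'$ of some factors of $\mu$ and a nonempty set $F\subset\{0,1\}^k$ such that

$$|v(K_z\mu')|\ge\gamma^k|v(\mu)|\quad\text{for all }z\in F.$$

Initially $\mu'=\mu$ and $F$ consists of the empty word. Since $K_z=K_{z0}+K_{z1}$, every word of $F$ always has an admissible extension with the same $\mu'$.

While $\mu'$ has a factor, keep a single word $z$. Write $\mu'=l\mu''$ with $l$ a literal. Apply Proposition 2 to $q\mapsto v(K_z\mu''q)$, whose norm is at least $|v(K_z\mu')|$. With probability at least $\alpha$, we can extend $z$ and replace $\mu'$ by $\mu''$. Call such a step successful.

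Once no factor remains, keep all admissible extensions. By Proposition 2 applied to $q\mapsto v(K_zq)$, each word has two of them with probability at least $\alpha$. Therefore, with probability at least $\alpha/2$, the size of $F$ grows by a factor of at least $1+\alpha/2$. Call such a step successful too.

Given the past, every step succeeds with probability at least $\alpha/2$. By Chernoff's bound, there are at least $\alpha j/4\ge5\tau/\alpha$ successes, except with probability $e^{-\alpha j/16}$. At most $\tau$ of them remove factors. Hence in the end $|F|\ge(1+\alpha/2)^{4\tau/\alpha}>2^\tau$. ∎

Let $\theta$ consist of $r$ independent blocks, with products $K_{i,z}$ for $i\le r$ and $z\in\{0,1\}^j$. Choose independent uniform signs $\xi=(\xi_{i,z})\in E_2^N$, and define

$$p=p_{\theta,\xi}=g\Big(\sum_z\xi_{1,z}K_{1,z},\ \dots,\ \sum_z\xi_{r,z}K_{r,z}\Big)\in\mathcal R.\tag{7}$$

At a 0/1 point of $\mathcal L$, exactly one $K_{i,z}$ in each block equals 1 and the others vanish. So $p=\pm1$ at such a point. The polynomial $p$ has degree at most $jd$ in $\mathbf x$. It has degree at most $d$ in $\xi$, and it is affine in the signs of each block.

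Call a polynomial $f(\xi)$ *persistent* if, however at most $2^\tau$ of the signs are fixed, some choice of the other signs gives $|f|\ge\lambda$.

**Proposition 4.** *For every functional $u$, the polynomial $f(\xi)=u(p_{\theta,\xi})-1$ is persistent with probability at least $1-e^{-\alpha jh/32}$ over $\theta$.*

*Proof.* We begin with an interpolation fact. If $\varphi:\{0,1\}^j\to\mathbb R$ has at most $2^\tau$ nonzero values, then

$$\|\varphi\|_1\le3^j\max_C\Big|\sum_{z\in C}\varphi(z)\Big|,\tag{8}$$

where $C$ ranges over subcubes of codimension at most $\tau$. We prove this for all $j,\tau\ge0$ by induction on $j$, the case $j=0$ being trivial. Split $\varphi$ along one coordinate into $\varphi_0,\varphi_1$, where $\varphi_1$ has the smaller support. Use

$$\|\varphi\|_1\le\|\varphi_0+\varphi_1\|_1+2\|\varphi_1\|_1.$$

Apply the induction hypothesis with $\tau$ to the first term and with $\tau-1$ to the second, which vanishes if $\tau=0$. This proves (8).

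By linear programming duality, (8) means that any signs prescribed at up to $2^\tau$ points are interpolated by a combination of indicators of such subcubes, with absolute coefficients summing to at most $3^j$.

*Case 1: $|u(\mu)|<\frac12 6^{-jd}$ for every product $\mu$ of at most $\tau d$ literals.* We show that $f$ is persistent for every $\theta$. Suppose that fixing at most $2^\tau$ signs makes $|f|<\lambda$ throughout the remaining cube. Then all coefficients of the restricted polynomial have modulus less than $\lambda$. Interpolate the fixed signs of block $i$ by a function $y_i$ as above. Since $|y_i(z)|\le3^j$, evaluation at the real point $y=(y_i(z))$ gives

$$|f(y)|\le\lambda\big((N+1)3^j\big)^d\le\tfrac12.$$

On the other hand, $\sum_{z\in C}K_{i,z}$ is a product of at most $\tau$ literals. The form $g$ has at most $r^d$ coefficients, each of modulus at most 1. Hence $p_{\theta,y}$ is a combination of products of at most $\tau d$ literals, with absolute coefficients summing to at most $(r3^j)^d\le6^{jd}$. Thus $|f(y)+1|<1/2$, a contradiction.

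*Case 2: $|u(\mu)|\ge\frac12 6^{-jd}$ for some such product.* Write $\mu=\mu_1\cdots\mu_d$, with at most $\tau$ literals in each factor. Reveal the blocks in order. We store certain *chains* $(i_1,z_1),\dots,(i_k,z_k)$, with $i_1<\dots<i_k$ and $k\le d$, which satisfy

$$|u(K_{i_1,z_1}\cdots K_{i_k,z_k}\,\mu_{k+1}\cdots\mu_d)|\ge\gamma^{jk}|u(\mu)|.$$

Initially only the empty chain is stored. When block $i$ is revealed, consider each stored chain of length $k<d$. Apply Proposition 3 to the product $\mu_{k+1}$ and the functional

$$q\mapsto u(K_{i_1,z_1}\cdots K_{i_k,z_k}\,q\,\mu_{k+2}\cdots\mu_d).$$

Call the block good if all these applications succeed. In that case store exactly $2^\tau+1$ extensions of each of these chains. Old chains are always retained.

At most $(r2^{\tau+2})^d$ chains are ever stored. So, given the past, a block is bad with probability at most $(r2^{\tau+2})^de^{-\alpha j/16}$. By (6) and a union bound over sets of $h$ blocks, the probability of at least $h$ bad blocks is at most $e^{-\alpha jh/32}$.

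If fewer than $h$ blocks are bad, some monomial of $g$ uses only good blocks $i_1<\dots<i_d$. Its coefficient is a nonzero average of $2^d$ numbers $\pm1$, so it has modulus at least $2^{-d}$. Whichever $2^\tau$ signs are fixed, we can follow stored extensions through these blocks while avoiding the fixed signs. The coefficient of the resulting monomial $\xi_{i_1,z_1}\cdots\xi_{i_d,z_d}$ in $f$ has modulus at least

$$2^{-d}\gamma^{jd}\cdot\tfrac12 6^{-jd}\ge\lambda.$$

This monomial has top degree, so the restriction does not change its coefficient. Hence the restricted polynomial attains modulus at least $\lambda$. ∎

The exponent in Proposition 4 is proportional to $h$, whereas the logarithm of the dimension will be proportional to $d$. This is what gives superpolynomial width.

## Boundaries of polytopes

The *noisy copy* $\xi'$ of a sign vector $\xi$ is obtained by changing each sign independently with probability $1/B$. Equivalently, each sign is redrawn uniformly with probability $2/B$.

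The next proof is an approximate version of the Nisan–Smolensky argument on monomials of top degree (see [14]).

**Proposition 5.** *If $f$ is a persistent multilinear polynomial of degree at most $d$ on $E_2^N$, then for every $\xi$,*

$$\Pr\big[\,|f(\xi')|\ge\tfrac12\lambda(4N)^{-d}\,\big]\ge2^{-d-1}.$$

*Proof.* Put $\lambda_k=\lambda(4N)^{-k}$. We reveal some coordinates of $\xi'$ in stages $k=d,d-1,\dots,0$. Call a set $S$ of $k$ unrevealed coordinates *heavy* if the mixed derivative $\partial_Sf$ has modulus at least $\lambda_k$ somewhere on the remaining cube.

At the start of stage $k$ there will be no heavy set of size $k+1$. This is true for $k=d$. Consequently, for $|S|=k$, the derivative $\partial_Sf$ varies by at most $2N\lambda_{k+1}=\lambda_k/2$. For heavy $S$, its modulus is therefore at least $\lambda_k/2$ everywhere on the remaining cube.

Let $k\ge1$, and suppose that there are $B^d$ disjoint heavy sets of size $k$. With probability at least $1/2$, one of them is entirely redrawn. Take the first such set $S$, and condition on all values outside it. Since $\partial_Sf$ is a signed average of the $2^k$ remaining values of $f$, we have $|f(\xi')|\ge\lambda_k/2$ with conditional probability at least $2^{-k}$. In this case we stop.

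Otherwise, reveal the union of a maximal disjoint family of heavy sets of size $k$. It has at most $dB^d$ elements, and no heavy set of size $k$ remains.

If stage 0 is reached, at most $d^2B^d\le2^\tau$ signs have been revealed. By persistence the empty set is heavy, so $|f|\ge\lambda/2$ on the remaining cube. ∎

We use Kane's theorem [15]: for an $M$-polytope with $M\ge2$ and a uniform point of $E_2^B$, the expected number of single sign changes that alter membership is $O(\sqrt{B\log M})$. The random bins below come from Peres [16]. A related boundary estimate for linear functions appears in [17].

**Proposition 6.** *Let the coordinates of a bipolar cube be divided into $r'$ groups. Let $q_1,\dots,q_M$, with $M\ge2$, be affine in each group. Suppose that for every $k$ in a set $I$ and every $\xi$,*

$$\Pr[\,|q_k(\xi')|>2^{r'}e_k\,]\ge\kappa.$$

*Let $\mathcal E$ be the event that all $q_k(\xi)\ge0$ and that $q_k(\xi)\le e_k$ for some $k\in I$. For uniform $\xi$,*

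$$\Pr[\mathcal E]=O\big(r'\kappa^{-1}\sqrt{(\log M)/B}\big).$$

*Proof.* Let $Q$ be the set where all the functions are nonnegative. On $\mathcal E$, let $k$ be the first index witnessing it.

Produce $\xi'$ by perturbing one group at a time. Every intermediate point is uniformly distributed. Call a step bad if it starts in $Q$ and either leaves $Q$ or more than doubles $q_k$. On $\mathcal E$, if no step is bad, then $0\le q_k(\xi')\le2^{r'}e_k$. Hence $\kappa\Pr[\mathcal E]$ is at most the probability that $\mathcal E$ holds and some step is bad.

Fix a step and the current values in the other groups. Generate the current group as follows. Give each coordinate a uniform sign and one of $B$ bins at random, and multiply bin $i$ by a further uniform sign $z_i$. The step changes one uniformly chosen $z_i$. Condition on the bins and the coordinate signs. Each $q_l$ becomes an affine function of $z$, with coefficients $a_{li}$.

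For $z\in Q$, let $V(z)$ count the changes that leave $Q$, and let $U_l(z)$ count those that more than double $q_l$. Set both to zero outside $Q$. Whatever $k$ is, this step contributes at most

$$B^{-1}\,\mathbb E\big[V+\max_lU_l\big].$$

Kane's theorem gives $\mathbb EV=O(\sqrt{B\log M})$.

For $z\in Q$, changing $z_i$ makes $q_l$ negative or more than doubles it exactly when $2|a_{li}|>q_l(z)$. The sign of $a_{li}z_i$ decides which of the two occurs. These indices form an initial segment when ordered by decreasing $|a_{li}|$. Therefore $U_l-V$ is at most the largest absolute partial sum of a simple random walk of length at most $B$. By Hoeffding's maximal inequality, the expected maximum of this quantity over $M$ walks is $O(\sqrt{B\log M})$. Summing over the $r'$ steps proves the claim. ∎

We now turn polynomials into vectors. For $\mathbf x\in\mathcal L$, put $\hat{\mathbf x}=(1,2x_1-1,\dots,2x_{m_*}-1)$, and let $\hat{\mathcal L}$ be the span of these vectors. Put $D=(m_*+1)^{jd}$.

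For $q\in\mathcal R$ of degree at most $jd$, there is a unique symmetric tensor $\iota(q)\in\hat{\mathcal L}^{\otimes jd}\subset\mathbb R^D$ such that

$$(\iota(q),\hat{\mathbf x}^{\otimes jd})=q(\mathbf x)\quad\text{for all }\mathbf x\in\mathcal L.\tag{9}$$

Uniqueness holds because the multiples of the vectors $\hat{\mathbf x}$ are dense in $\hat{\mathcal L}$. It implies that $\iota$ is linear. For existence, write the constant 1 and each literal as an inner product of $\hat{\mathbf x}$ with a vector of length at most 1. Project these vectors onto $\hat{\mathcal L}$, take tensor products, and symmetrize. This computes the rational vector $\iota(p)$ in quasi-polynomial time and shows that $\|\iota(p)\|_\infty\le N^d$.

**Proposition 7.** *Any $M$-polytope in $\mathbb R^D$, with $M\ge2$, splits the pair $(1\pm\delta)\iota(p)$ with probability at most*

$$2Me^{-\alpha jh/32}+O\big(r2^d\sqrt{(\log M)/B}\big).$$

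*Proof.* Only finitely many points occur. After slightly increasing and rescaling the thresholds, we may assume that the inequalities are $(\mathbf a_k,\cdot)\le t_k$ with $t_k=\pm1$. Extend $q\mapsto(\mathbf a_k,\iota(q))$ to a functional $u_k$. For a sign $\sigma$, put

$$q_k(\xi)=t_k-(1+\sigma\delta)u_k(p_{\theta,\xi}).$$

Apply Proposition 4 to the $2M$ functionals $t_k(1+\sigma\delta)u_k$. Except with probability $2Me^{-\alpha jh/32}$ over $\theta$, all the $q_k$ are persistent for both signs. Fix such a $\theta$.

Suppose that the polytope contains $(1+\sigma\delta)\iota(p)$ but not $(1-\sigma\delta)\iota(p)$. Then all $q_k\ge0$, and some $t_k$ lies between the two numbers $(1\pm\delta)u_k(p)$. For this $k$ we have $|u_k(p)|\le2$, so $q_k\le4\delta$.

Since $2^r\cdot4\delta<\frac12\lambda(4N)^{-d}$, Proposition 5 allows us to apply Proposition 6 with $r'=r$, $e_k=4\delta$ and $\kappa=2^{-d-1}$. Sum over the two signs $\sigma$. ∎

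## Passing to bipolar inputs

Let $Z\in E_2^n$ be uniform, and let $\mathbf y\in[-1,1]^n$. The *rounding of $\mathbf y$ over $Z$* is the vector $X$ obtained by replacing each $Z_i$ by $\operatorname{sign}y_i$, independently with probability $|y_i|$. Its coordinates are independent, and $\mathbb EX=\mathbf y$.

**Proposition 8.** *Let $n\ge B^2$ and $M\ge2$. For every $M$-polytope $P\subset\mathbb R^n$ there are $M$-polytopes $P_Z$, indexed by $Z\in E_2^n$, such that for every $\mathbf y$ with $\|\mathbf y\|_\infty\le B^{-3}$,*

$$\Pr[\,\mathbf 1_P(X)\ne\mathbf 1_{P_Z}(\mathbf y)\,]=O\big(\sqrt{(\log M)/B}+Me^{-B^{1/4}/6}\big).$$

*Proof.* Consider an inequality $(\mathbf a_k,\cdot)\le t_k$ of $P$. Let $T_k$ index its $B^2$ coefficients of largest modulus, and let $\omega_k$ be the smallest of these moduli. Obtain $\mathbf a_k'$ by replacing these coefficients by zero. Put

$$\sigma_k^2=\sum_i\min(a_{ki}^2,\omega_k^2),\qquad e_k=\sigma_kB^{-3/4},\qquad\Delta_k=t_k-(\mathbf a_k,Z)-(\mathbf a_k',\mathbf y).$$

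Then $\omega_k\le\sigma_k/B$ and $\|\mathbf a_k'\|_2\le\sigma_k$. Let $P_Z$ be the set of $\mathbf y$ for which all $\Delta_k\ge0$.

The sum $(\mathbf a_k',X-Z)$ has mean $(\mathbf a_k',\mathbf y)$ and variance at most $2\sigma_k^2B^{-3}$. Its centered terms are independent and bounded by $2\sigma_k/B$. By Bernstein's inequality, each such sum is within $e_k$ of its mean, except with total probability $2Me^{-B^{1/4}/6}$. Outside this exceptional event,

$$|t_k-(\mathbf a_k,X)-\Delta_k|\le e_k\quad\text{whenever }X\text{ and }Z\text{ agree on }T_k.$$

Given either $X$ or $Z$, the two vectors disagree on a specified $T_k$ with probability at most $B^2\cdot B^{-3}=1/B$. There are three cases.

First, suppose that some $\Delta_k<-e_k$. Then $\mathbf y\notin P_Z$. The first such $k$ is determined by $Z$, and $X\in P$ requires disagreement on $T_k$. This contributes at most $1/B$.

Second, suppose that all $\Delta_k\ge e_k$. Then $\mathbf y\in P_Z$. If $X\notin P$, its first violated inequality $k$ is determined by $X$, and there must be disagreement on $T_k$. This also contributes at most $1/B$.

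In the remaining case, all the affine functions $q_k(Z)=\Delta_k+e_k$ are nonnegative, and $q_k<2e_k$ for some $k$. Necessarily $\sigma_k>0$. To apply Proposition 6, fix any $k$ with $\sigma_k>0$ and any $Z$, and let $Z'$ be its noisy copy.

The sum of $\min(a_{ki}^2,\omega_k^2)$ over the redrawn coordinates has mean $2\sigma_k^2/B$ and variance at most $2\sigma_k^4/B^3$. So it is at least $\sigma_k^2/B$ with probability at least $1-2/B$. Given such a set of redrawn coordinates, the Paley–Zygmund inequality and symmetry give

$$|q_k(Z')|\ge\frac{\sigma_k}{2\sqrt B}>4e_k$$

with probability at least $3/32$. Proposition 6, with one group and widths $2e_k$, bounds the last case by $O(\sqrt{(\log M)/B})$. ∎

*Proof of the Theorem.* Put

$$R=2^{15\ell^2jd},\qquad n=DR,\qquad\beta=\tfrac12B^{-3}N^{-d},\qquad M_0=2^{\ell^3jd}.$$

Choose the matrices $H_i$ once. To generate a pair, draw $\theta$, $\xi$ and $Z$ independently. Let $\mathbf y^\pm\in\mathbb R^n$ consist of $R$ copies of $\beta(1\pm\delta)\iota(p)$. Let $\mathbf x^\pm$ be the roundings of $\mathbf y^\pm$ over the same $Z$.

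Output $n^3M_0B$ independent pairs. This takes quasi-polynomial time, and the rational probabilities can be simulated with negligible error.

Suppose that the formula is satisfiable. Take a 0/1 point $\mathbf x\in\mathcal L$, and let $\mathbf w\in E_2^n$ consist of $R$ copies of $\hat{\mathbf x}^{\otimes jd}$. Put $t=R\beta$. By (7) and (9),

$$|(\mathbf w,\mathbf y^\pm)|=(1\pm\delta)t.$$

By Hoeffding's inequality, rounding changes the sum over the $R$ copies of a coordinate by more than $R^{2/3}$ with probability at most $2e^{-R^{1/3}/2}$. With probability $1-o(1)$, this happens nowhere in the output. Each inner product then changes by at most $DR^{2/3}$. This is less than $\delta t$, because $D/\beta=2^{O(\ell jd)}$. Part 1 follows.

Suppose that the formula is unsatisfiable and that (4) holds. Fix an $M_0$-polytope $P$, and apply Proposition 8 to both members of a pair. For fixed $Z$, the preimage of $P_Z$ under scaling by $\beta$ and repetition is an $M_0$-polytope in $\mathbb R^D$. It does not depend on $\theta$ or $\xi$, so Proposition 7 applies. We have

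$$\alpha jh/32\ge\ell^4jd/32,\qquad\log M_0=\ell^3jd,\qquad r2^d\log M_0=B^{o(1)}.$$

Therefore $P$ splits a random pair with probability at most $B^{-1/3}$.

There are at most $2^{n^2}$ threshold functions on $E_2^n$ [18], so $M_0$-polytopes cut out at most $2^{n^2M_0}$ subsets of the cube. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ each of them splits at most a fraction $2B^{-1/3}$ of the output pairs.

Finally, $\log n\le16\ell^2jd\le r^{\rho+4}$. Thus $\log B\ge(\log n)^{\rho/(\rho+4)}$, which gives $2B^{-1/3}\le s^{-2}$. Also $\log M_0\ge(\ell/16)\log n$, while $\log n\le\ell^{O(\rho)}$. Hence $M_0\ge n^{(\log n)^c}$ for some $c=c(\varepsilon)>0$. Part 2 follows. ∎

## Networks with a threshold output

For comparison, we record the standard quadratic lifting, an idea already present in [1].

**Proposition 9.** *Bithreshold functions on $E_2^n$ are PAC learnable in polynomial time by networks with $n(n+1)/2$ hidden bithreshold neurons and a threshold output.*

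*Proof.* The target equals 1 exactly when

$$\big((\mathbf w,\mathbf x)-t_1\big)\big((\mathbf w,\mathbf x)-t_2\big)\ge0.$$

The left side is an affine combination of the functions $x_i$ and $x_ix_k$ with $i<k$. Each of these is a bithreshold function in bipolar notation. For example, $x_ix_k=-1$ exactly when $-1<x_i+x_k<1$. Use them as hidden neurons, and find consistent output weights by linear programming. The resulting class has VC dimension $O(n^2)$, so polynomially many examples suffice [19]. ∎

## Results and discussion

The Theorem keeps both restrictions of the NP-completeness result in [2], two-valued inputs and weights $\pm1$. It replaces exact fitting by one neuron with weak learning by polytopes of superpolynomial size. Since the interior of a slab is an intersection of two halfspaces, it also extends the constant-width bound of [3] to every polynomial width, under a stronger assumption.

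The number of polytopes allowed in the Theorem cannot be raised to $n^2$, because the network of Proposition 9 is an $(n^2,2)$-net.

The result has three limitations. The reduction is quasi-polynomial, so it needs $\mathrm{NP}\not\subseteq\mathrm{BPQP}$ rather than $\mathrm{NP}\ne\mathrm{RP}$. The constant $c$ is small. Decision lists with unrestricted alternation of labels are not covered, nor are smoothed networks with a summing output.

## Conclusions

Unless NP has randomized quasi-polynomial time algorithms, no polynomial number of hidden threshold neurons under an AND or OR output makes one bithreshold neuron efficiently learnable on the Boolean cube, even with accuracy slightly above $1/2$. The same is true of bithreshold decision lists whose labels all equal 1. With a threshold output, quadratically many hidden neurons suffice.

## References

1. **Blum, A., Rivest, R.** Training a 3-node neural network is NP-complete. *Neural Networks*, 1992, **5**, 117–127.
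2. **Kotsovsky, V.** Learning of neural nets with bithreshold-like activation function. 2015.
3. **Alekhnovich, M., Braverman, M., Feldman, V., Klivans, A., Pitassi, T.** The complexity of properly learning simple concept classes. *J. Comput. Syst. Sci.*, 2008, **74**, 16–34.
4. **Khot, S., Saket, R.** On the hardness of learning intersections of two halfspaces. *J. Comput. Syst. Sci.*, 2011, **77**, 129–141.
5. **Klivans, A., Sherstov, A.** Cryptographic hardness for learning intersections of halfspaces. *J. Comput. Syst. Sci.*, 2009, **75**, 2–12.
6. **Tiegel, S.** Improved hardness results for learning intersections of halfspaces. *COLT*, 2024; arXiv:2402.15995.
7. **Alman, J., Patel, S., Servedio, R.** Learning functions of halfspaces. 2026; arXiv:2603.08700.
8. **Nisan, N., Wigderson, A.** On rank vs. communication complexity. *Combinatorica*, 1995, **15**, 557–565.
9. **O'Donnell, R., Wright, J., Zhao, Y., Sun, X., Tan, L.-Y.** A composition theorem for parity kill number. *CCC*, 2014.
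10. **Chattopadhyay, A., Mande, N., Sherif, S.** The log-approximate-rank conjecture is false. *J. ACM*, 2020, **67**(4).
11. **Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.** Proof verification and the hardness of approximation problems. *J. ACM*, 1998, **45**, 501–555.
12. **Spielman, D.** Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inform. Theory*, 1996, **42**, 1723–1731.
13. **Baraniuk, R., Davenport, M., DeVore, R., Wakin, M.** A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008, **28**, 253–263.
14. **Buhrman, H., de Wolf, R.** Complexity measures and decision tree complexity: a survey. *Theoret. Comput. Sci.*, 2002, **288**, 21–43.
15. **Kane, D.** The average sensitivity of an intersection of half spaces. *STOC*, 2014; arXiv:1309.2987.
16. **Peres, Y.** Noise stability of weighted majority. 2004; arXiv:math/0412377.
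17. **O'Donnell, R., Servedio, R., Tan, L.-Y.** Fooling polytopes. *J. ACM*, 2022, **69**(2).
18. **Anthony, M.** Discrete mathematics of neural networks. Philadelphia: SIAM, 2001.
19. **Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.** Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 1989, **36**, 929–965.
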